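\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Systematic DFT Frames That Become Tight in Mean Square: The Limiting
Redundancy Is an Integer Below $3+\sqrt2$, but Can Be $27/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete Fourier transform (DFT) frame with consecutive frequencies has a
tight systematic form only when its redundancy $r=n/k$ is an integer. We ask
whether this restriction can be evaded by using arbitrary frequencies, or an
oversampled DFT filter bank, and requiring tightness only in the limit of long
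codes. For $r<3+\sqrt2$ it cannot. We prove an explicit lower bound on the
variance of the eigenvalues of every square subframe. The bound depends on $r$
alone and is positive at every noninteger $r$ in this range. It holds over all
finite abelian groups, and implies that every spectral set of density above
$1/4$ in such a group is a tile. At higher redundancy the restriction can be
evaded. For all large lengths, primes included, we construct DFT frames with
$r\to27/2$ and a square subframe whose eigenvalues tend to one in mean square
and in geometric mean. Along suitable lengths with $r\to27M^4/2$, for odd
$M\ge11$, the codeword variance also tends to that of a tight frame.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{rames} represent a signal with more coefficients than its
dimension requires, and the surplus protects it against noise and loss
\cite{goyal}. An $(n,k)$ {\it DFT frame} is formed by $k$ columns of the DFT
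matrix of size $n$. When these frequencies are cyclically consecutive, it
generates a Bose-Chaudhuri-Hocquenghem (BCH) code over the complex field
\cite{marshall,rath}.

Parity-based distributed source coding (DSC) needs such codes in {\it
systematic} form, in which $k$ samples of the codeword are the data. This form
need not be tight, and any loss of tightness raises the variance of the samples
to be quantized. Vaezi and Labeau \cite{vaezi} studied this loss and found that
a tight systematic BCH-DFT frame requires {\it integer oversampling}, i.e.,
$k\mid n$. They state the same conclusion for arbitrary frequencies, but their
argument rests on Vandermonde determinants, which are then unavailable. They
also propose extending the theory to oversampled DFT filter banks.

For arbitrary frequencies, exact tightness means that the systematic positions
form a {\it spectral set}. Fuglede's conjecture \cite{fuglede} asserts that such
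a set tiles, which would give $k\mid n$. This has been proved when $n$ is a prime
power \cite{laba,siripuram}, has two prime divisors (see \cite{fan} and the work
of Song and Wang cited there), or is square-free \cite{tan}. Divisibility fails
in the noncyclic groups $\Z_3^5$ and $\Z_3^4$, by the examples of Tao \cite{tao}
and Matolcsi \cite{matolcsi}. The positive results concern sums of roots of
unity that vanish exactly, and depend on the factorization of $n$. They leave
open the question that matters for code design: {\it at which redundancies can
the loss be made arbitrarily small?}

We answer this question for all redundancies $r=n/k$ below $3+\sqrt2\approx4.41$.
The loss is measured by the variance $\Delta$ of the eigenvalues of the
systematic subframe. We prove that $\Delta\ge\gamma(r)$ for an explicit
continuous function $\gamma$ whose only zeros in this range are $1,2,3,4$.
The bound holds for every length, every set of frequencies and every systematic
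pattern. It also holds for oversampled DFT filter banks and for harmonic frames
of any finite abelian group. As consequences we obtain a lower bound on the
parity variance in DSC, and the spectral-to-tile direction of Fuglede's
conjecture for sets of density above $1/4$ in finite abelian groups. The case
$r<2$ is an elementary rank count, essentially \cite[Theorem~4]{vaezi}. We know
of no earlier bound for $r>2$ that is uniform in the length and the frequencies.

Our second contribution is that the integer restriction does not persist. For
every large $n$ we construct a DFT frame such that $r\to27/2$, $\Delta\to0$, and
the geometric mean of the eigenvalues tends to one. No sequence of BCH-DFT
frames does this. At the larger noninteger redundancies $27M^4/2$, $M\ge11$ odd,
and for suitable lengths, we also keep the frame bounds uniform and bring the
codeword variance down to its tight value.

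The lower bound starts from the {\it weak tiling} identity of Lev and Matolcsi
\cite{lev,kiss}. The new step is a dimension count on four translates of the
systematic pattern, placed at the corners of a random parallelogram. We were led
to look for gaps of this kind by Jones's index theorem \cite{jones}, which the
proof does not use. The constructions start from the Tao-Matolcsi example and
adapt Tao's lifting of it to large boxes.

Section~\ref{sec:def} introduces stationary frames, and Section~\ref{sec:dft}
shows that they include DFT frames and filter banks. Section~\ref{sec:sys}
defines the measures of loss. The lower bound is proved in
Section~\ref{sec:main} and applied in Section~\ref{sec:perf}.
Section~\ref{sec:non} contains the constructions, and Section~\ref{sec:con}
states what remains open.

We write $(\cdot)^H$ for conjugate transpose, $\|\cdot\|_F$ for the Frobenius
norm, and $\|\cdot\|$ for the Euclidean or operator norm. The indicator of a set
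$Y$ is $\one_Y$, its complement is $Y^c$, and $e(t)=\exp(2\pi\mathrm{i}t)$.

\section{Definitions and Preliminaries}
\label{sec:def}

Throughout, $\Gamma$ is an abelian group of order $n$, $1\le k\le n$, and
$r=n/k$. We allow frames to be random in order to treat block codes and filter
banks together.

\begin{defn}
\label{def:stat}
A {\it stationary frame} is a random $n\times k$ matrix $G$, with rows $g_x^H$
indexed by $x\in\Gamma$, such that $G^HG=rI_k$ almost surely and
\begin{align}
\E|\langle g_x,g_y\rangle|^2=\mu(x-y)
\end{align}
for some function $\mu$ on $\Gamma$.
\end{defn}

For $Y\subseteq\Gamma$, let $G_Y$ consist of the rows indexed by $Y$, and put
\begin{align}
T_Y=G_Y^HG_Y=\sum_{x\in Y}g_xg_x^H .
\end{align}
Then $0\preceq T_Y\preceq T_\Gamma=rI_k$, and $T_Y$ has rank at most $|Y|$.

\begin{lem}
\label{lem:mu}
For a stationary frame the following hold.\\
i. $\E\|g_x\|^2=1$ for all $x$, so $\E\tr T_Y=|Y|$.\\
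ii. The function $\nu=\mu-\one_{\{0\}}$ is even and nonnegative, with sum
$r-1$.\\
iii. For every real function $u$ on $\Gamma$,
\begin{align}
\E\Big\|\sum_x u(x)g_xg_x^H\Big\|_F^2=\sum_{a,b}u(a)u(b)\mu(a-b).
\label{eq:quad}
\end{align}
\end{lem}

\begin{proof}
Since $G^HG=rI_k$, we have $\sum_y\mu(x-y)=r\,\E\|g_x\|^2$. Hence $\E\|g_x\|^2$
does not depend on $x$. As $\sum_x\|g_x\|^2=rk=n$, it equals one, and $\mu$ has
sum $r$. Also, $\mu$ is even and $\mu(0)=\E\|g_x\|^4\ge1$. Expanding the norm
gives \eqref{eq:quad}.
\end{proof}

\begin{lem}
\label{lem:rank}
Let $c\ge0$. If $|z^HRz|\ge c\|z\|^2$ on a subspace of dimension at least $d$,
then $\|R\|_F^2\ge c^2d$.
\end{lem}

\begin{proof}
Extend an orthonormal basis of the subspace to one of the whole space, and keep
only the corresponding diagonal entries of $R$.
\end{proof}

\section{DFT Frames}
\label{sec:dft}

\subsection{Block Codes}

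The DFT frame with frequency set $K\subseteq\Z_n$, $|K|=k$, is
\begin{align}
G=\frac1{\sqrt k}\big(e(xy/n)\big)_{x\in\Z_n,\;y\in K}.
\end{align}
It is a nonrandom stationary frame with unit rows, and
\begin{align}
\mu(x)=\Big|\frac1k\sum_{y\in K}e(xy/n)\Big|^2 .
\label{eq:mudft}
\end{align}
The same is true with any $k$ distinct characters of any $\Gamma$ as columns.

\subsection{Oversampled DFT Filter Banks}

Consider $n$ channels with frequency responses $H(\omega-x/n)$, $x\in\Z_n$, each
decimated by $k$. The prototype $H$ is any bounded measurable function of period
one. The bank acts through its $n\times k$ alias-component matrix
\begin{align}
P_{x,l}(\theta)=H\Big(\frac{\theta+l}{k}-\frac xn\Big),\qquad 0\le l<k,
\end{align}
which we assume to have rank $k$ for almost every $\theta$, as it does whenever
the bank is a frame \cite{bolcskei}. Take $\theta$ uniform on $[0,1)$, and set
\begin{align}
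G=\sqrt r\,P(P^HP)^{-1/2}.
\end{align}
Then $G^HG=rI_k$, and $GG^H$ is $r$ times the orthogonal projection onto the
column space of $P(\theta)$. That space has period one in $\theta$, because
replacing $\theta$ by $\theta+1$ permutes the columns. Moreover,
$P_{x+1,l}(\theta+k/n)=P_{x,l}(\theta)$. Therefore $\E|(GG^H)_{x,y}|^2$ depends
only on $x-y$, and $G$ is a stationary frame on $\Z_n$.

\section{Systematic Frames}
\label{sec:sys}

\subsection{Construction}

Fix a nonrandom {\it systematic pattern} $S\subseteq\Gamma$ with $|S|=k$. As in
\cite{vaezi}, the systematic frame is
\begin{align}
G_{\mathrm{sys}}=GG_S^{-1}.
\end{align}
For a filter bank this equals $PP_S^{-1}$, the encoder that passes the $k$ data
streams unchanged through the channels in $S$.

Let $\lambda_1,\dots,\lambda_k\in[0,r]$ be the eigenvalues of $T_S$. By
Lemma~\ref{lem:mu}, $\E\sum_i\lambda_i=k$. The eigenvalues of
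$G_{\mathrm{sys}}^HG_{\mathrm{sys}}$ are $r/\lambda_i$, so the systematic frame
is tight exactly when all $\lambda_i$ equal one almost surely.

\subsection{Measures of Loss}

We use three quantities:
\begin{gather}
\Delta=\frac1k\E\sum_i(\lambda_i-1)^2,\qquad
\sigma^2=\frac1k\E\sum_i\frac1{\lambda_i},\nonumber\\
D=\exp\Big(\frac1k\E\sum_i\log\lambda_i\Big).
\end{gather}
The {\it eigenvalue variance} $\Delta$ is the normalized excess frame potential
\cite{benedetto} of $G_S$. The {\it codeword variance} $\sigma^2$ is the average
power of a coded sample for white data of unit variance. The {\it geometric mean}
$D$ is a normalized determinant. The last two are the criteria of \cite{vaezi}.
If $G_S$ is singular with positive probability, then $\sigma^2=\infty$ and
$D=0$. A tight systematic frame has $\Delta=0$ and $\sigma^2=D=1$.

\begin{lem}
\label{lem:loss}
We have $\sigma^2\ge1+\Delta/r$ and $D\le\exp(-\Delta/(2r))$.
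\end{lem}

\begin{proof}
For $0<\lambda\le r$,
\begin{align*}
\lambda-2+\frac1\lambda&=\frac{(\lambda-1)^2}{\lambda}\ge\frac{(\lambda-1)^2}{r},\\
\lambda-1-\log\lambda&=\int_1^\lambda\frac{s-1}{s}\,ds\ge\frac{(\lambda-1)^2}{2r}.
\end{align*}
Average over the eigenvalues, whose mean is one.
\end{proof}

We say that a sequence of systematic frames {\it becomes tight in mean square} if
$\Delta\to0$. By Lemma~\ref{lem:loss}, at bounded redundancy this is necessary
for $\sigma^2\to1$ and for $D\to1$.

\section{Main Results on the Eigenvalue Variance}
\label{sec:main}

Define the overlap of $S$ with its translate by $x$, and the error of that
translate, as
\begin{align}
\psi(x)=\frac{|S\cap(S+x)|}{k},\qquad R_x=T_{S+x}-I_k .
\end{align}
By Lemma~\ref{lem:mu}, for every $x$,
\begin{align}
\E\tr R_x=0,\qquad \E\|R_x\|_F^2=k\Delta .
\label{eq:R}
\end{align}

Suppose $r>1$. Draw $x,x'\in\Gamma$ independently from the probability
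distribution $\nu/(r-1)$, and denote the average over them by a bar. The next
lemma says that, when $\Delta$ is small, one step moves $S$ almost off itself and
two steps bring back at most about a fraction $1/(r-1)$ of it.

\begin{lem}
\label{lem:overlap}
We have
\begin{align}
\overline{\psi(x)}&=\frac{\Delta}{r-1},\label{eq:one}\\
\overline{\psi(x\pm x')}&\le\frac1{r-1}+\frac{(r-2)\Delta}{(r-1)^2}.
\label{eq:two}
\end{align}
\end{lem}

\begin{proof}
By \eqref{eq:quad}, $k\Delta=\E\|T_S\|_F^2-k=k\sum_x\nu(x)\psi(x)$. This is
\eqref{eq:one}. Next,
\begin{align*}
(\one_S*\mu)(a)=\E\,g_a^HT_Sg_a=1+\epsilon(a),
\end{align*}
where $\epsilon(a)=\E\,g_a^HR_0g_a$. Here $\sum_a\epsilon(a)=r\,\E\tr R_0=0$.
The Cauchy-Schwarz inequality and $\E\|g_a\|^2=1$ give
\begin{align*}
\sum_a\epsilon(a)^2\le\sum_a\E\|R_0g_a\|^2=rk\Delta .
\end{align*}
Since $\mu$ is even, it follows that
\begin{align*}
\sum_{x,x'}\mu(x)\mu(x')\psi(x+x')=\frac1k\|\one_S*\mu\|^2\le r+r\Delta .
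\end{align*}
On substituting $\mu=\one_{\{0\}}+\nu$, the left side becomes
$1+2\Delta+(r-1)^2\,\overline{\psi(x+x')}$. This proves \eqref{eq:two} for the
plus sign. The minus sign follows because $\nu$ is even.
\end{proof}

Define the continuous function
\begin{align*}
\gamma(r)=
\begin{cases}
(r-1)(2-r), & 1\le r\le2,\\[1mm]
\dfrac{(r-2)(3-r)}{5}, & 2\le r\le3,\\[3mm]
\dfrac{(r-4)^2(r-3)}{19(r-1)}, & 3\le r\le4,\\[3mm]
\dfrac{(r-4)^2\,(2-(r-3)^2)}{19(r-1)}, & 4\le r\le3+\sqrt2 .
\end{cases}
\end{align*}
It is positive at every noninteger point of $[1,3+\sqrt2)$.

\begin{thm}
\label{thm:main}
For every stationary frame with $r\le3+\sqrt2$ and every systematic pattern,
\begin{align}
\Delta\ge\gamma(r).
\end{align}
In particular, this holds for DFT frames with arbitrary frequencies and for
oversampled DFT filter banks.
\end{thm}

\begin{proof}
We use one, two or four translates of $S$, according to the size of $r$.

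{\it Case 1: $1\le r\le2$.} Since $T_{S^c}=(r-1)I_k-R_0$, equations
\eqref{eq:R} and \eqref{eq:quad} give
\begin{align*}
k(r-1)^2+k\Delta=\E\|T_{S^c}\|_F^2\ge|S^c|=k(r-1).
\end{align*}

{\it Case 2: $2\le r\le3$.} Apply \eqref{eq:quad} to $u=1-\one_S-\one_{S+x}$.
The matrix on its left side is $(r-2)I_k-R_0-R_x$. By \eqref{eq:R}, that side is
at most $k(r-2)^2+4k\Delta$.

The function $u$ equals $-1$ at $k\psi(x)$ points, equals $1$ at
$k(r-2+\psi(x))$ points, and vanishes elsewhere. On the right side of
\eqref{eq:quad}, write $\mu=\one_{\{0\}}+\nu$. The first part contributes
$k(r-2+2\psi(x))$. The negative terms of the second part sum to at least
$-2k\psi(x)(r-1)$. Thus
\begin{align*}
(r-2)(1-2\psi(x))\le(r-2)^2+4\Delta .
\end{align*}
Averaging over $x$ with \eqref{eq:one}, we get
\begin{align*}
(r-2)(3-r)\le4\Delta+\frac{2(r-2)}{r-1}\Delta\le5\Delta .
\end{align*}

{\it Case 3: $3\le r\le3+\sqrt2$.} Place translates of $S$ at the corners
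$0,x,x',x+x'$ of a parallelogram. For its two diagonals, put
\begin{align*}
U_1&=S\cup(S+x+x'), & J_1&=S\cap(S+x+x'),\\
U_2&=(S+x)\cup(S+x'), & J_2&=(S+x)\cap(S+x').
\end{align*}
Let $W=U_1\cap U_2$, $Y=(U_1\cup U_2)^c$, and $m=|J_1|+|J_2|+|W|$. By inclusion
and exclusion,
\begin{multline}
\one_S+\one_{S+x}+\one_{S+x'}+\one_{S+x+x'}\\
=1-\one_Y+\one_{J_1}+\one_{J_2}+\one_W .
\label{eq:ie}
\end{multline}
Summing \eqref{eq:ie} over $\Gamma$ gives $|Y|=(r-4)k+m$. Summing it against the
matrices $g_ag_a^H$ gives
\begin{align}
R=(r-4)I_k-T_Y+N,
\label{eq:key}
\end{align}
where $R=R_0+R_x+R_{x'}+R_{x+x'}$ and $N=T_{J_1}+T_{J_2}+T_W$. The matrices $N$
and $T_Y$ are positive semidefinite, of ranks at most $m$ and $|Y|$.

If $r\le4$, then \eqref{eq:key} shows that $z^HRz\le(r-4)\|z\|^2$ on $\ker N$,
which has dimension at least $k-m$. If $r\ge4$, then $z^HRz\ge(r-4)\|z\|^2$ on
$\ker T_Y$, which has dimension at least $(5-r)k-m$. Also,
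$\E\|R\|_F^2\le16k\Delta$ by \eqref{eq:R}. In either case Lemma~\ref{lem:rank}
yields
\begin{align}
16\Delta\ge(r-4)^2\Big(\min\{1,5-r\}-\frac mk\Big).
\label{eq:count}
\end{align}

It remains to average $m$. We have $|J_1|=k\psi(x+x')$ and $|J_2|=k\psi(x-x')$.
Every point of $W$ lies in two translates at adjacent corners, so
$|W|\le2k\psi(x)+2k\psi(x')$. By Lemma~\ref{lem:overlap} and $r\ge3$,
\begin{align*}
\frac{\overline m}{k}
&\le\frac2{r-1}+\Big(\frac{2(r-2)}{(r-1)^2}+\frac4{r-1}\Big)\Delta\\
&\le\frac2{r-1}+\frac52\Delta .
\end{align*}
Since $(r-4)^2\le1$, the average of \eqref{eq:count} implies
\begin{align*}
19\Delta\ge(r-4)^2\Big(\min\{1,5-r\}-\frac2{r-1}\Big).
\end{align*}
The right side is $19\gamma(r)$.
\end{proof}

Recall that $S\subseteq\Gamma$ is {\it spectral} if some $|S|$ characters are
pairwise orthogonal on $S$, and that $S$ {\it tiles} if some of its translates
partition $\Gamma$.

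\begin{cor}
\label{cor:fuglede}
Let $S$ be a spectral set in a finite abelian group of order $n$. If
$|S|>n/(3+\sqrt2)$, then $|S|$ divides $n$. If $|S|>n/4$, then $S$ tiles.
\end{cor}

\begin{proof}
The orthogonal characters form a frame with $\Delta=0$, so $r$ is an integer by
Theorem~\ref{thm:main}. By \eqref{eq:one}, $S$ and $S+x$ are disjoint whenever
$\nu(x)>0$. This gives a tiling for $r=2$, and the case $r=1$ is trivial.

For $r=3$, the matrix $B=GG^H-I_n$ has zero diagonal. Its eigenvalues are $2$ and
$-1$, with multiplicities $k$ and $2k$, so $\tr B^3=6k\ne0$. Hence
$B_{a,b}B_{b,c}B_{c,a}\ne0$ for some $a,b,c$. The sets $S+a$, $S+b$ and $S+c$ are
then pairwise disjoint, and they partition the group.
\end{proof}

\begin{rem}
Commutativity, which closes the parallelogram, is needed. Consider the $21$
vectors in $\mathbb C^6$ of Lison\v{e}k {\it et al.} \cite{lisonek}, labeled by
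the pairs in $\{1,\dots,6,\infty\}$. The pair $\{i,\infty\}$ labels the $i$th
coordinate vector. The pair $\{i,j\}$ labels a word of the Hermitian self-dual
$[6,3,4]$ code over $\mathbb F_4$ that vanishes exactly at $i$ and $j$, with its
nonzero entries read as complex cube roots of unity and divided by two.

Three nonzero elements of $\mathbb F_4$ sum to zero only if they are distinct,
and two only if they are equal. Hence distinct vectors are orthogonal when their
labels meet, and have inner product of modulus $1/2$ otherwise. Each vector lies
in two of seven orthonormal bases, so we have a tight frame with $r=7/2$ and a
pattern with $\Delta=0$. Identify the seven symbols with $\mathbb F_7$. The
nonabelian group of maps $z\mapsto az+b$, $a\in\{1,2,4\}$, acts simply
transitively on the labels. When the vectors are indexed by this group,
$|\langle g_x,g_y\rangle|$ depends only on $x^{-1}y$.
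\end{rem}

\section{Performance Analysis}
\label{sec:perf}

\subsection{Codeword Variance}

\begin{cor}
\label{cor:var}
Every systematic DFT frame or oversampled DFT filter bank with $r\le3+\sqrt2$
satisfies
\begin{align}
\sigma^2\ge1+\frac{\gamma(r)}r,\qquad D\le\exp\Big(-\frac{\gamma(r)}{2r}\Big).
\end{align}
For $1\le r_0<3+\sqrt2$, a sequence of such encoders with $r\to r_0$ and
$\sigma^2\to1$ exists if and only if $r_0\in\{1,2,3,4\}$. The same holds with
$D\to1$ or $\Delta\to0$ in place of $\sigma^2\to1$.
\end{cor}

\begin{proof}
The bounds and the necessity follow from Theorem~\ref{thm:main},
Lemma~\ref{lem:loss} and the continuity of $\gamma$. Conversely, for $n=Mk$ the
choice $K=\{0,\dots,k-1\}$, $S=M\Z_n$ is tight \cite{vaezi}.
\end{proof}

\begin{rem}
The function $\gamma$ vanishes linearly at $M=1,2,3$, and this order is best
possible for $\Delta$. Start from a tight frame with $n=Mk$, and add or delete
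$\delta k$ frequencies and as many systematic positions. By interlacing, all but
$O(\delta k)$ singular values of the corresponding submatrix of the unitary DFT
matrix remain equal to $M^{-1/2}$. Hence $\Delta=O(|r-M|)$. We do not know the
correct order at $r=4$.
\end{rem}

\subsection{Parity-Based Compression}

In DSC one has $k>n/2$, and only the $n-k$ parity samples are sent. Their average
variance is
\begin{align}
\sigma_p^2=\frac{n\sigma^2-k}{n-k}.
\label{eq:par}
\end{align}
Tightness is impossible at these rates, but Theorem~\ref{thm:main} applies to the
complementary frame.

\begin{cor}
\label{cor:dsc}
For a systematic DFT frame with $n/2<k<n$ and $r'=n/(n-k)\le3+\sqrt2$,
\begin{align}
\sigma_p^2\ge\frac{k}{n-k}+\gamma(r').
\end{align}
The value $k/(n-k)$ is attained by some frame whenever $r'$ is an integer.
\end{cor}

\begin{proof}
Let $F$ be the unitary DFT matrix and let $Z=F_{S^c,K}$. Then
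\begin{align*}
F_{S,K}^HF_{S,K}&=I_k-Z^HZ,\\
F_{S^c,K^c}F_{S^c,K^c}^H&=I_{n-k}-ZZ^H .
\end{align*}
So the singular values of $F_{S,K}$ are those of $F_{S^c,K^c}$ together with
$2k-n$ ones. The sum of their inverse squares is $n\sigma^2$. Let
$\tilde\sigma^2$ be the codeword variance for the frequencies $K^c$ and the
pattern $S^c$, whose redundancy is $r'$. We obtain
$n\sigma^2=2k-n+n\tilde\sigma^2$, and \eqref{eq:par} becomes
$\sigma_p^2=r'\tilde\sigma^2-1$. Corollary~\ref{cor:var} gives the bound, and a
tight complementary frame gives $\sigma_p^2=r'-1$.
\end{proof}

Thus, at each noninteger compression ratio $k/(n-k)$ between $1$ and $2+\sqrt2$,
there is a penalty that no choice of length, frequencies or pattern can remove.

\section{Nearly Tight Frames with Noninteger Redundancy}
\label{sec:non}

\subsection{Construction}

We begin with the example of Tao \cite{tao}, in the four-dimensional form due to
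Matolcsi \cite{matolcsi}. Let $A\subset\{0,1,2\}^4$ consist of the zero vector,
the four coordinate vectors, and $(2,2,2,2)$. Let $C$ be the set of columns of
\begin{align*}
\begin{pmatrix}
0&0&1&1&2&2\\
0&1&0&2&2&1\\
0&1&2&0&1&2\\
0&2&2&1&0&1
\end{pmatrix}.
\end{align*}
Modulo $3$, the vectors $(a\cdot c)_{c\in C}$, $a\in A$, are the zero vector,
these four rows, and $(0,2,1,2,1,0)$. The difference of any two contains each
residue twice. Hence
\begin{align}
\sum_{c\in C}e\big((a-a')\cdot c/3\big)=0\quad\text{for distinct }a,a'\in A.
\label{eq:had}
\end{align}

Fix a positive integer $M$, and define
\begin{align*}
\Lambda&=A+3M\Z^4\subset\Z^4,\\
\Omega&=\tfrac13C+\big[0,\tfrac1{3M}\big)^4\subset\mathbb R^4/\Z^4 .
\end{align*}
The density of $\Lambda$ and the volume of $\Omega$ both equal $1/r_M$, where
\begin{align}
r_M=\frac{(3M)^4}{6}=\frac{27M^4}{2}.
\end{align}

To carry these sets into $\Gamma$, take a homomorphism $\phi:\Z^4\to\Gamma$. Each
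character $\chi$ of $\Gamma$ determines a point
$\theta_\chi\in\mathbb R^4/\Z^4$ through $\chi(\phi(h))=e(h\cdot\theta_\chi)$.

\begin{lem}
\label{lem:transfer}
Consider a sequence of groups $\Gamma$ and maps $\phi$, each injective on a box
$Q\subset\Z^4$. Suppose that all sides of $Q$ tend to infinity and $|Q|/n\to1$.
Let $S$ and $K$ have the same size $k$, and differ in $o(n)$ elements from
\begin{align}
\phi(\Lambda\cap Q)\quad\text{and}\quad\{\chi:\theta_\chi\in\Omega\},
\label{eq:sets}
\end{align}
respectively. Then $r\to r_M$ and $\Delta\to0$. Both sets in \eqref{eq:sets} have
size $n/r_M+o(n)$.
\end{lem}

\begin{proof}
A fixed $h\ne0$ is eventually a difference of two points of $Q$, so that
$\phi(h)\ne0$ and $\sum_\chi e(h\cdot\theta_\chi)=0$. By Weyl's criterion the
points $\theta_\chi$ become equidistributed. This and the periodicity of
$\Lambda$ give the stated sizes, and so $r\to r_M$. Equidistribution also gives,
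for each fixed $h$,
\begin{align*}
\mu(\phi(h))\to w(h):=r_M^2\Big|\int_\Omega e(h\cdot\theta)\,d\theta\Big|^2 .
\end{align*}
Here $w(0)=1$, and $\sum_hw(h)=r_M$ by Parseval's identity. The integral factors
as
\begin{align*}
\Big(\sum_{c\in C}e(h\cdot c/3)\Big)\prod_{i=1}^4\int_0^{1/(3M)}e(h_it)\,dt .
\end{align*}
Let $h=a-a'+3Mp$ be a nonzero element of $\Lambda-\Lambda$. If $a\ne a'$, the sum
vanishes by \eqref{eq:had}. If $a=a'$, one of the four integrals vanishes. In
both cases $w(h)=0$.

Now fix $h\ne0$ with $w(h)>0$, so that $h\notin\Lambda-\Lambda$. If
$z\in\Lambda\cap Q$ and $z+h\in Q$, injectivity shows that
$\phi(z+h)\notin\phi(\Lambda\cap Q)$. Only $o(n)$ points $z\in Q$ have
$z+h\notin Q$. Therefore $\psi(\phi(h))\to0$.

Let $\mathcal H$ be any finite set of such $h$. Eventually their images are
distinct and nonzero. Since $\Delta=\sum_x\nu(x)\psi(x)$, where $\psi\le1$ and
$\nu$ has sum $r-1$, we obtain
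\begin{align*}
\limsup\Delta\le r_M-1-\sum_{h\in\mathcal H}w(h).
\end{align*}
The right side tends to zero as $\mathcal H$ exhausts these $h$.
\end{proof}

\begin{thm}
\label{thm:27}
Let $k=k(n)$ satisfy $n/k\to27/2$. For all large $n$ there is an $(n,k)$ DFT
frame with a systematic pattern such that $G_S$ is invertible and, as
$n\to\infty$,
\begin{align}
\Delta\to0,\qquad D\to1 .
\end{align}
\end{thm}

\begin{proof}
See Appendix~\ref{app:27}.
\end{proof}

Theorem~\ref{thm:27} makes no claim about $\sigma^2$, which a few small
eigenvalues can dominate. At a larger redundancy we can exclude such eigenvalues.

\begin{thm}
\label{thm:var}
Let $M\ge11$ be odd, so that $r_M$ is not an integer. There is a sequence of
systematic DFT frames with $r\to r_M$, all eigenvalues $\lambda_i$ in $[1/25,4]$,
and $\sigma^2\to1$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

\begin{rem}
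Consecutive frequencies cannot give Theorem~\ref{thm:27}. For them,
\eqref{eq:mudft} yields $\mu(d)\ge\sin^2(\pi d/r)/(\pi d/r)^2$. The $k$ circular
gaps of $S$ have mean $r\to27/2$, so at least $(1/2-o(1))k$ of them lie between
$1$ and $26$. Each contributes two ordered pairs to $k\Delta$, whence
$\liminf\Delta\ge\sin^2(\pi/27)/(4\pi^2)>0$.
\end{rem}

\subsection{Numerical Examples}

For odd $n$, the frequencies $K=\{0,1\}$ and the pattern $S=\{0,(n-1)/2\}$ give
$\Delta=\sin^2(\pi/(2n))$. Table~\ref{tab} compares these short codes with the
bound, which applies to all lengths. At $r=3/2$ the shortest code is already
optimal. At $r=5/2$ no DFT frame or filter bank can halve its eigenvalue
variance.

\begin{table}[t]
\caption{Eigenvalue variance of three short codes and the lower bound of
Theorem~\ref{thm:main}.}
\label{tab}
\centering
\begin{tabular}{cccc}
\toprule
Code & $r$ & $\Delta$ & $\gamma(r)$\\
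\midrule
$(3,2)$ & $3/2$ & $0.2500$ & $0.2500$\\
$(5,2)$ & $5/2$ & $0.0955$ & $0.0500$\\
$(7,2)$ & $7/2$ & $0.0495$ & $0.0026$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:con}

Below $3+\sqrt2$, the redundancy of systematic DFT frames or filter banks that
become tight in mean square can only converge to an integer. Every other
redundancy in this range carries an explicit loss, independent of the length.
The restriction is not universal: DFT frames of all large lengths become tight
in mean square with redundancy tending to $27/2$.

The infimum of the noninteger limiting redundancies therefore lies in
$[3+\sqrt2,\,27/2]$. We have not determined it. We have also not decided whether
$\sigma^2\to1$ is possible at $27/2$ itself. Finally, our constructions are
asymptotic, and do not produce an exactly tight systematic DFT frame with
$k\nmid n$.

\section{Appendix}

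\subsection{Proof of Theorem~\ref{thm:27}}
\label{app:27}

\begin{proof}
Take $M=1$, $\Gamma=\Z_n$, $L=\lfloor n^{1/4}\rfloor$, $Q=\{0,\dots,L-1\}^4$, and
\begin{align*}
\phi(h)=h_1+Lh_2+L^2h_3+L^3h_4\bmod n .
\end{align*}
Then $\phi$ is injective on $Q$ and $|Q|/n\to1$. Adjust the sets \eqref{eq:sets}
by $o(n)$ elements to obtain $S$ and $K$ of size $k$. By
Lemma~\ref{lem:transfer}, $\Delta\to0$. We now change $S$ in $o(n)$ further
places to make the determinant large.

Fix $0<\beta<1/2$ and put $\eta=4^{-1/\beta}$. The Cauchy-Binet formula gives
\begin{align}
\det(T_S+\eta T_{S^c})=\sum_{|S'|=k}\eta^{|S'\setminus S|}\det T_{S'} .
\label{eq:cb}
\end{align}
The matrix on the left has eigenvalues $(1-\eta)\lambda_i+\eta r$. For
$\lambda\ge0$, the mean value theorem shows that
\begin{align*}
\log\big((1-\eta)\lambda+\eta\big)\ge-|\lambda-1|/\eta .
\end{align*}
As $r\ge1$ and $\sum_i|\lambda_i-1|\le k\sqrt\Delta$, the left side of
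\eqref{eq:cb} is at least $\exp(-k\sqrt\Delta/\eta)=\exp(-o(n))$.

Each $T_{S'}$ has trace $k$, so $\det T_{S'}\le1$. The terms with
$|S'\setminus S|>\beta n$ therefore total at most $2^n\eta^{\beta n}=2^{-n}$.
There are at most $\exp(2nH_b(\beta))$ other terms, where $H_b$ is the binary
entropy in nats. Hence some $S'$ with $|S'\setminus S|\le\beta n$ satisfies
\begin{align*}
\det T_{S'}\ge\exp\big(-2nH_b(\beta)-o(n)\big).
\end{align*}
Let $\beta$ tend to zero slowly enough with $n$. We obtain patterns $S'$ with
$|S'\setminus S|=o(n)$ and $(\det T_{S'})^{1/k}\to1$. Lemma~\ref{lem:transfer}
applies to $S'$ as well, so these patterns have both required properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}
\label{app:var}

\begin{proof}
By Dirichlet's theorem, choose four distinct primes $q_i=3Mm_i+1$ tending to
infinity. The group $\Gamma=\prod_i\Z_{q_i}$ is cyclic. Its character table, with
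entries $e(\sum_ix_iy_i/q_i)$, is therefore a DFT matrix up to the order of rows
and columns. Let $S$ and $K$ consist of the vectors with coordinates
\begin{align*}
x_i=a_i+3Mp_i,\qquad y_i=Mm_ic_i+j_i,
\end{align*}
respectively, where $a\in A$, $c\in C$ and $0\le p_i,j_i<m_i$. Both have
$k=6m_1m_2m_3m_4$ elements. Lemma~\ref{lem:transfer} applies, with $\phi$ the
coordinatewise reduction and $Q=\prod_i\{0,\dots,3Mm_i-1\}$. Thus $r\to r_M$ and
$\Delta\to0$.

We compare $G_S$ with a unitary matrix. Using $3Mm_i=q_i-1$, we find that,
modulo one,
\begin{align}
\frac{x_iy_i}{q_i}\equiv{}&\frac{a_ic_i}{3}+\frac{p_ij_i}{m_i}-\frac{Mp_ic_i}{q_i}
\nonumber\\
&+\Big(a_i-\frac{p_i}{m_i}\Big)\frac{j_i}{q_i}-\frac{a_ic_i}{3q_i}.
\label{eq:phase}
\end{align}
Keeping only the first line gives the matrix
\begin{align*}
V_{x,y}=\frac1{\sqrt k}\,
e\Big(\frac{a\cdot c}{3}+\sum_i\frac{p_ij_i}{m_i}-\sum_i\frac{Mp_ic_i}{q_i}\Big),
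\end{align*}
a twisted tensor product of the kind used by Di\c{t}\u{a} \cite{dita}. It is
unitary. Indeed, in the inner product of rows $(a,p)$ and $(a',p')$, the sum over
$j$ vanishes unless $p=p'$. When $p=p'$ and $a\ne a'$, the sum over $c$ vanishes
by \eqref{eq:had}.

For $1\le i\le4$, put
\begin{align*}
u_i(x)&=a_i-\frac{p_i}{m_i}-\frac12, & v_i(y)&=\frac{j_i}{q_i}-\frac1{6M},\\
u_{4+i}(x)&=a_i, & v_{4+i}(y)&=-\frac{c_i}{3q_i}.
\end{align*}
The second line of \eqref{eq:phase} is $u_iv_i+u_{4+i}v_{4+i}$, plus a function
of $x$ alone and a function of $y$ alone. The latter two multiply rows and
columns by unimodular numbers. Hence $G_S$ has the same singular values as
$\exp(\mathcal L)V$, where $\mathcal L$ is the linear map on matrices
\begin{align*}
\mathcal LZ=2\pi\mathrm{i}\sum_{l=1}^8\mathrm{diag}(u_l)\,Z\,\mathrm{diag}(v_l).
\end{align*}
For $i\le4$ we have $|u_i|\le3/2$ and $|v_i|\le1/(6M)$, while
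$|u_{4+i}|\le2$ and $|v_{4+i}|\le2/(3q_i)$. Thus
$\|\mathcal LZ\|\le(2\pi/M+o(1))\|Z\|$. Expanding the exponential, as in the
argument of Duffin and Eachus \cite{duffin}, gives
\begin{align*}
\|\exp(\mathcal L)V-V\|\le\exp\big(2\pi/M+o(1)\big)-1<0.8
\end{align*}
for all large primes, because $\exp(2\pi/11)<1.78$. The singular values of $G_S$
then lie in $[0.2,1.8]$, so $\lambda_i\in[1/25,4]$. Finally,
\begin{align*}
0\le\sigma^2-1=\frac1k\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le25\Delta,
\end{align*}
and the right side tends to zero.
\end{proof}

\begin{thebibliography}{19}

\bibitem{goyal}
V.~K. Goyal, J.~Kova\v{c}evi\'c, and J.~A. Kelner, ``Quantized frame expansions
with erasures,'' {\it Appl. Comput. Harmon. Anal.}, vol.~10, 2001.

\bibitem{marshall}
T.~G. Marshall, Jr., ``Coding of real-number sequences for error correction: A
digital signal processing problem,'' {\it IEEE J. Sel. Areas Commun.}, vol.~2,
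1984.

\bibitem{rath}
G.~Rath and C.~Guillemot, ``Frame-theoretic analysis of DFT codes with
erasures,'' {\it IEEE Trans. Signal Process.}, vol.~52, 2004.

\bibitem{vaezi}
M.~Vaezi and F.~Labeau, ``Systematic DFT frames: Principle, eigenvalues
structure, and applications,'' {\it IEEE Trans. Signal Process.}, vol.~61, 2013.

\bibitem{fuglede}
B.~Fuglede, ``Commuting self-adjoint partial differential operators and a group
theoretic problem,'' {\it J. Funct. Anal.}, vol.~16, 1974.

\bibitem{laba}
I.~{\L}aba, ``The spectral set conjecture and multiplicative properties of roots
of polynomials,'' {\it J. London Math. Soc.}, vol.~65, 2002.

\bibitem{siripuram}
A.~Siripuram, W.~Wu, and B.~Osgood, ``Discrete sampling: A graph theoretic
approach to orthogonal interpolation,'' arXiv:1411.7086.

\bibitem{fan}
S.~Fan and G.~Kiss, ``Positive-definite weak tilings in cyclic groups,''
arXiv:2612.15147, 2026.

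\bibitem{tan}
H.~Tan and Y.~Zhang, ``Fuglede's conjecture for cyclic groups of square-free
order,'' arXiv:2610.02218, 2026.

\bibitem{tao}
T.~Tao, ``Fuglede's conjecture is false in 5 and higher dimensions,'' {\it Math.
Res. Lett.}, vol.~11, 2004.

\bibitem{matolcsi}
M.~Matolcsi, ``Fuglede's conjecture fails in dimension 4,'' {\it Proc. Amer.
Math. Soc.}, vol.~133, 2005.

\bibitem{lev}
N.~Lev and M.~Matolcsi, ``The Fuglede conjecture for convex domains is true in
all dimensions,'' {\it Acta Math.}, vol.~228, 2022.

\bibitem{kiss}
G.~Kiss, D.~Matolcsi, M.~Matolcsi, and G.~Somlai, ``Tiling and weak tiling in
$(\Z_p)^d$,'' {\it Sampl. Theory Signal Process. Data Anal.}, vol.~22, 2024.

\bibitem{jones}
V.~F.~R. Jones, ``Index for subfactors,'' {\it Invent. Math.}, vol.~72, 1983.

\bibitem{bolcskei}
H.~B\"olcskei, F.~Hlawatsch, and H.~G. Feichtinger, ``Frame-theoretic analysis
of oversampled filter banks,'' {\it IEEE Trans. Signal Process.}, vol.~46, 1998.

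\bibitem{benedetto}
J.~J. Benedetto and M.~Fickus, ``Finite normalized tight frames,'' {\it Adv.
Comput. Math.}, vol.~18, 2003.

\bibitem{lisonek}
P.~Lison\v{e}k, P.~Badzi\c{a}g, J.~R. Portillo, and A.~Cabello,
``Kochen-Specker set with seven contexts,'' {\it Phys. Rev. A}, vol.~89, 042101,
2014.

\bibitem{dita}
P.~Di\c{t}\u{a}, ``Some results on the parametrization of complex Hadamard
matrices,'' {\it J. Phys. A}, vol.~37, 2004.

\bibitem{duffin}
R.~J. Duffin and J.~J. Eachus, ``Some notes on an expansion theorem of Paley and
Wiener,'' {\it Bull. Amer. Math. Soc.}, vol.~48, 1942.

\end{thebibliography}

\end{document}
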